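\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ib}{\bar{\imath}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{The sharp perplexity threshold for boundedness of the t-SNE gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the perplexity must be for the planar t-SNE gradient flow to stay bounded. For $n$ points sampled from a compact manifold, perplexity $C\log n\log\log n$ suffices: with high probability every trajectory converges. Among equidistributed point clouds this order is sharp. On grids in a flat torus we construct trajectories that escape to infinity, at every perplexity from a large constant up to $c\log n\log\log n$. If a null set of initial conditions is discarded, perplexity $C\log n$ suffices. At a large perplexity independent of $n$, the Kullback--Leibler divergence of sampled data still has a minimizer with high probability, and almost every trajectory whose loss falls below a constant multiple of the perplexity converges.
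\end{abstract}

\section{Introduction}
Dimension reduction replaces a high-dimensional point cloud by points in the plane, or in another small space, that can be inspected directly. Spectral methods such as Eigenmap \cite{BN} and Diffusion Map \cite{CL} obtain these points from an eigenvalue problem. Iterative methods such as SNE \cite{HR} and t-SNE \cite{vdMH} run gradient descent on a non-convex cost. The cost of t-SNE stays bounded when an embedding is dilated, so it is not clear that the iteration has a limit at all.

Much of the theory of t-SNE concerns clustered data and the early exaggeration stage \cite{LS,AHK,CM}. Large data limits are studied in \cite{AF} for perplexity proportional to the number $n$ of points, and in \cite{MP,CHMP} for shrinking bandwidths. Our starting point is the work of Jeong and Wu \cite{JW}. They proved that for a point cloud equidistributed on a manifold, with perplexity proportional to $n$, the gradient flow is bounded and the cost has a minimizer. Weinkove \cite{W} showed that for arbitrary affinities the diameter grows at most like $t^{1/4}$, and attained this rate with prescribed affinities on three and on four points. Haridas and Murray \cite{HM} used symmetries preserved by the flow to produce critical points; for Euclidean targets their construction rests on a conjectured bound for the spread of the embedding.

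The perplexity recommended in \cite{vdMH} lies between $5$ and $50$, far below the range of \cite{JW}. We therefore ask: \textit{for data on a manifold, which perplexities prevent the embedded points from escaping to infinity?} The first two main theorems locate the threshold.

\begin{Thm}[Main theorem 1, rough statement]
If the perplexity is at least $C\log n\log\log n$, then t-SNE converges from every initial condition.
\end{Thm}

\begin{Thm}[Main theorem 2, rough statement]
For every perplexity between a large constant and $c\log n\log\log n$, there is a grid on the flat three-dimensional torus for which t-SNE has trajectories along which all mutual distances grow like $t^{1/4}$.
\end{Thm}

In particular, the boundedness theorem of \cite{JW} does not extend to any large fixed perplexity. Random initialization improves the situation.

\begin{Thm}[Main theorem 3, rough statement]
If the perplexity is at least $C\log n$, then t-SNE converges from almost every initial condition. At a large fixed perplexity $K$, a global minimizer exists, and almost every trajectory whose cost falls below $cK$ converges.
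\end{Thm}

Both convergence results come from criteria that involve only the size of the affinities and apply to any data set. The second criterion is sharp among general affinity matrices (Proposition \ref{prop:sharp}). The divergent trajectories of the second main theorem start in a symmetric subspace. We do not decide whether, below perplexity $c\log n$, manifold data can have a set of divergent trajectories of positive measure, nor whether independent samples have divergent trajectories. We do not optimize constants.

The proofs study the scale-invariant cost obtained by dilating an embedding to infinite size. As in \cite{JW}, the sign of $\sum(p_{ij}-q_{ij})q_{ij}$ decides whether a large embedding expands, and planar packing bounds $\sum q_{ij}^2$ from below. A distributional form of their packing estimate gives the first theorem. For the second, we construct a critical point at infinity on concentric circles. The factor $\log\log n$ requires many neighboring circles to stay close together, although the cost may favor tearing them apart. We modify the cost to penalize tearing, minimize it, and show by a mean value inequality that the modification is never active. For the third, we test the Hessian at infinity with random plane waves and find that the expanding critical points are saddles.

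Sections 2 and 3 fix the setting, and Section 4 estimates the affinities of sampled data. Section 5 describes the flow near infinity. Sections 6, 7 and 8 prove the three main theorems.

We identify $\R^2$ with $\C$. Sums over $i,j$ run over ordered pairs with $i\neq j$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, except that in statements about samples they depend on the sampling measure. We write $a\sim b$ for $cb\le a\le Cb$, and $a_+=\max(a,0)$, $\log_+a=(\log a)_+$.

\section{t-SNE algorithm}
Given $x_1,\dots,x_n\in\R^d$, with $n\ge16$, put
\[
p_{j|i}=\frac{\exp(-|x_i-x_j|^2/2\sigma_i^2)}{\sum_{k\ne i}\exp(-|x_i-x_k|^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}.
\]
The bandwidth $\sigma_i$ is chosen so that $-\sum_jp_{j|i}\log p_{j|i}=\log K$, where $K$ is the \emph{perplexity}. This entropy increases with $\sigma_i$ \cite[Lemma 4.2]{JW}. For $Y=(y_1,\dots,y_n)\in\C^n$, define
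\[
q_{ij}=\frac{(1+|y_i-y_j|^2)^{-1}}{\sum_{k\ne l}(1+|y_k-y_l|^2)^{-1}},\qquad \cost(Y)=\sum_{i,j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\]
A \emph{trajectory} is a solution of $\dot Y=-\nabla\cost(Y)$. The gradient is bounded, so trajectories exist for all time. The flow preserves $\sum y_i$, which we take to be $0$. The cost and the flow make sense for any \emph{affinity matrix}, meaning positive symmetric numbers $p_{ij}$ with sum $1$.

\section{Conditions for analysis}
Our convergence criteria depend on the data through one number.

\begin{Def}
The \emph{height} of an affinity matrix is the unique $\theta>0$ with $\sum_{i,j}(np_{ij}-\theta)_+^2=n\theta^2$.
\end{Def}

Clearly $\theta\le n\max p_{ij}$, which for a data set is at most $\max p_{j|i}$. Unlike the maximum, the height tolerates a small proportion of exceptional points. This matters when $K$ is fixed and $n$ is large.

By \emph{sampled data} we mean independent samples from a probability measure $\mu$ with compact support $\M\subset\R^d$ such that, for some $m\geq1$,
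\begin{equation}\label{eq:ahlfors}
\mu(B_r(x))\sim r^m\qquad\text{for }x\in\M,\ 0<r\le\operatorname{diam}\M.
\end{equation}
This holds in the setting of \cite{JW}: a compact $C^2$ manifold, possibly disconnected or with Lipschitz boundary, and a density bounded above and below. As there, we assume that nearest neighbors are almost surely unique, so that the bandwidths exist for $1<K<n-1$.

\section{Perplexity}
The two estimates of this section are uniform in $n$ and $K$.

\begin{Lem}\label{lem:height}
For sampled data, $\theta\le C/K$ with probability at least $1-Ce^{-cK}$.
\end{Lem}
\begin{proof}
Condition on $x_i$, and define $\sigma$ by $(n-1)\sigma^m=\kappa K$, where $\kappa$ is a small constant. By \eqref{eq:ahlfors}, the sums
\[
S=\sum_{j\ne i}e^{-|x_i-x_j|^2/2\sigma^2},\qquad S'=\sum_{j\ne i}e^{-|x_i-x_j|^2/4\sigma^2}
\]
have means $\sim\kappa K$, with constants independent of $\kappa$. Their terms are independent and lie in $[0,1]$. By Chernoff's bound, both are within a factor $2$ of their means except with probability $Ce^{-cK}$. Call $i$ bad in the exceptional case.

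By Jensen's inequality, the entropy at bandwidth $\sigma$ is at most $2\log\sum_jp_{j|i}^{1/2}=\log(S'^2/S)$. If $i$ is not bad and $\kappa$ is small, this is less than $\log K$, so $\sigma_i\ge\sigma$. The largest weight decreases with the bandwidth, whence $\max_jp_{j|i}\le1/S\le C/K$. By convexity, $\sum(np_{ij}-C/K)_+^2$ is at most the number of bad indices. By Markov's inequality this exceeds $n(C/K)^2$ with probability at most $CK^2e^{-cK}$.
\end{proof}

\begin{Lem}\label{lem:inf}
For sampled data and $a\ge0$, we have $\inf\cost\le2\log K+3a+C$ with probability at least $1-Ce^{-a}$.
\end{Lem}
\begin{proof}
Let $r_i(j)$ be the rank of $x_j$ among the neighbors of $x_i$. Since $p_{j|i}\le1/r_i(j)$, we have $\sum_jp_{j|i}\log r_i(j)\le\log K$. Put $A_i=\max_jn|x_i-x_j|^m/r_i(j)$. Chernoff's bound and \eqref{eq:ahlfors} give $\Pb(A_i>u)\le\sum_{k\ge1}e^{-cuk}$ for large $u$, so $\E A_i\le C$.

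We use a randomly shifted dyadic decomposition, as in \cite{Ar}. Suppose $\M\subset(0,R)^d$, and subdivide $[-R,R]^d+\zeta$, where $\zeta$ is uniform in $[0,R]^d$. Order points lexicographically by dyadic address, so that each dyadic cube is an interval. Let $y_i=n\,\mu\{x:x\prec x_i\}$. For each $\zeta$ these numbers are independent and uniform on $[0,n]$. Hence $Z=\sum(1+|y_i-y_j|^2)^{-1}$ has mean at most $\pi n$.

If $d_{ij}$ is the side of the smallest cube containing $x_i$ and $x_j$, then $|y_i-y_j|\le Cnd_{ij}^m$. Cubes of side $r$ separate these points with probability at most $C|x_i-x_j|/r$, so $\E_\zeta\log_+(d_{ij}/|x_i-x_j|)\le C$. Using $np_{ij}\le1$ and Jensen's inequality, we obtain
\[
\E_\zeta\cost(Y)\le C+2\log K+2\log\Big(1+\frac1n\sum_iA_i\Big)+\log\frac{\E_\zeta Z}{n}.
\]
Apply Markov's inequality to the last two arguments of the logarithm.
\end{proof}

\section{Gradient flow near infinity}
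Let $\Sh$ be the manifold of $U\in\C^n$ with distinct entries, $\sum u_i=0$ and $|U|=1$. If $Y=\varepsilon^{-1/2}U$, then $\cost(Y)$ equals
\[
F(U,\varepsilon)=\sum p_{ij}\log p_{ij}+\sum p_{ij}\log(\varepsilon+|u_i-u_j|^2)+\log\sum\frac1{\varepsilon+|u_i-u_j|^2}.
\]
This function is analytic near $\Sh\times\{0\}$. The function $\cost_\infty=F(\cdot,0)$ is defined on all configurations of distinct points and is invariant under similarities. Put
\[
q'_{ij}=\frac{|u_i-u_j|^{-2}}{\sum_{k\ne l}|u_k-u_l|^{-2}},\qquad T(U)=n\sum_{i,j}(p_{ij}-q'_{ij})q'_{ij}.
\]
Differentiation shows that $\partial_\varepsilon F(U,0)$ is a positive multiple of $T(U)$, and that the flow reads
\begin{equation}\label{eq:polar}
\dot U=-\varepsilon\nabla_UF,\qquad\dot\varepsilon=-4\varepsilon^3\partial_\varepsilon F.
\end{equation}

We shall use the following observation from \cite{JW,W}. On a sublevel set of $\cost$ all $q_{ij}$ are bounded below, so the numbers $\varepsilon+|u_i-u_j|^2$ are mutually comparable. Therefore, on a sublevel set and for small $\varepsilon$, the shape $U$ stays in a compact subset of $\Sh$.

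\begin{Def}
A point $U\in\Sh$ is an \emph{exit} if $\nabla\cost_\infty(U)=0$, the Hessian of $\cost_\infty$ at $U$ is positive semidefinite, and $T(U)\ge0$.
\end{Def}

\begin{Prop}\label{prop:flow}
The following hold for every affinity matrix.
\begin{enumerate}
\item[(a)] A trajectory either converges to a critical point or tends to infinity.
\item[(b)] If $T<0$ on $\Sh$, every trajectory converges.
\item[(c)] If $\cost$ has no minimizer, there is an exit $U$ with $\cost_\infty(U)=\inf\cost$.
\item[(d)] Let $\V$ be a linear space of centered configurations preserved by the flow. Let $\mathcal K\subset\Sh\cap\V$ be nonempty and compact, and suppose it is the set of minimizers of $\cost_\infty$ on a neighborhood of $\mathcal K$ in $\Sh\cap\V$. If $T>0$ on $\mathcal K$, then for a nonempty open set of initial conditions in $\V$, all mutual distances grow like $t^{1/4}$.
\item[(e)] For almost every initial condition, if the trajectory tends to infinity, there is an exit $U$ with $\cost_\infty(U)=\lim\cost(Y(t))$.
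\end{enumerate}
\end{Prop}

Only (e), which is used in Section 8, needs the gradient conjecture at infinity, in the following form. \emph{If $g$ is smooth on a Euclidean space and definable in a polynomially bounded o-minimal structure, and a trajectory of $-\nabla g$ tends to infinity, then $Y(t)/|Y(t)|$ converges.} This is the theorem of Kurdyka and Parusi\'nski \cite{KP} after the conformal change $Y\mapsto Y/|Y|^2$; see \cite{DJK} for a direct treatment at infinity. It applies to $g=e^{\cost}$, which is a product of real powers of positive rational functions \cite{Mi} and has the same gradient curves as $\cost$.

\begin{proof}
(a) By \L ojasiewicz's theorem \cite{Lo}, a gradient trajectory of an analytic function converges if it has a finite accumulation point.

(b) By compactness, $\partial_\varepsilon F<0$ along a given trajectory whenever $\varepsilon$ is small. By \eqref{eq:polar}, $\varepsilon$ cannot tend to $0$.

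(c) A minimizing sequence tends to infinity, and a subsequence converges to some $(U,0)$ with $U\in\Sh$. This point minimizes $F$ on $\Sh\times[0,\infty)$, so $U$ is an exit.

(d) Choose a small compact neighborhood $\mathcal N$ of $\mathcal K$ in $\Sh\cap\V$, and $\varepsilon_0>0$, with $\partial_\varepsilon F>0$ on $\mathcal N\times[0,\varepsilon_0]$. The conditions $U\in\mathcal N$, $0<\varepsilon<\varepsilon_0$ and $F<\min_{\partial\mathcal N}\cost_\infty$ define a nonempty open set. It is forward invariant, because $F$ and $\varepsilon$ decrease and $F\ge\cost_\infty$ there. In it, $-\dot\varepsilon/\varepsilon^3$ is bounded above and below by positive numbers, so $|Y|$ grows like $t^{1/4}$.

(e) Along an escaping trajectory, $U(t)$ converges to some $U\in\Sh$. Divide the vector field \eqref{eq:polar} by $\varepsilon$. The new field $(-\nabla_UF,-4\varepsilon^2\partial_\varepsilon F)$ is smooth across $\varepsilon=0$, and its orbits cannot reach $\varepsilon=0$ in finite time. Hence $(U,0)$ is an equilibrium, and $T(U)\ge0$ as in (b). The linearization is block triangular with diagonal blocks $-\nabla^2\cost_\infty(U)$ and $0$. If $U$ is not an exit, it has a positive eigenvalue. By the center-stable manifold theorem \cite{Sh}, the orbits staying in a small neighborhood of such an equilibrium lie in a $C^1$ submanifold of positive codimension. Countably many neighborhoods cover all these equilibria, and the preimages of the submanifolds at integer times form a null set. This last step is the saddle avoidance argument of \cite{PP}.
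\end{proof}

\section{Boundedness of $\{y_i\}$ for every initial condition}

\subsection{The affinities $q'_{ij}$}
Fix $U\in\Sh$. Put $\omega=(n\sum q_{ij}'^{\,2})^{1/2}$, so that $T=n\sum p_{ij}q'_{ij}-\omega^2$. List the numbers $q'_{ij}$ as $q_{(1)}\ge q_{(2)}\ge\cdots$, followed by zeros. The next lemma refines \cite[Lemma 6.13]{JW}, from which we take the ordering by nearest neighbor distance.

\begin{Lem}\label{lem:pack}
We have $q_{(k)}\le16\omega/k$ for all $k$, and
\[
\sum_{l\le k}q_{(l)}\le\omega\Big(1+16\log\frac kn\Big)\qquad\text{for }k\ge n.
\]
In particular, $\omega\ge1/(1+16\log n)$.
\end{Lem}
\begin{proof}
Rescale to points $z_i$ with $q'_{ij}=|z_i-z_j|^{-2}$. Let $r_i=\min_{j\neq i}|z_i-z_j|$, and relabel so that $r_1\le\dots\le r_n$. The points $z_j$, $j\ge i$, are $r_i$-separated. Comparing areas, at most $8r^2/r_i^2$ indices $j>i$ satisfy $|z_i-z_j|\le r$. Thus at most $16a^{-1}\sum r_i^{-2}$ ordered pairs have $q'_{ij}\ge a$. By the Cauchy--Schwarz inequality, $\sum r_i^{-2}\le\omega$ and $\sum_{l\le n}q_{(l)}\le\omega$. The first two claims follow, and $k=n^2$ gives the last.
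\end{proof}

The definition of the height and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:excess}
\sum_{i,j}(np_{ij}-\theta)_+\,q'_{ij}\le\theta\omega.
\end{equation}

\subsection{The first main theorem: convergence of every trajectory}

\begin{Thm}\label{thm:every}
If an affinity matrix has height $\theta\le c/(\log n\log\log n)$, then every trajectory converges to a critical point and $\cost$ has a minimizer. For sampled data with $K\ge C\log n\log\log n$, this holds with probability at least $1-Ce^{-cK}$.
\end{Thm}
\begin{proof}
The weights $\min(np_{ij},\theta)$ are at most $\theta$ and have sum at most $n$. Their pairing with $q'$ is therefore at most $\theta\sum_{l\le\lceil n/\theta\rceil}q_{(l)}$. By Lemma \ref{lem:pack} and \eqref{eq:excess},
\[
n\sum p_{ij}q'_{ij}\le\theta\omega\Big(2+16\log\frac2\theta\Big)<\omega^2
\]
when $c$ is small. Thus $T<0$ on $\Sh$. Apply Proposition \ref{prop:flow}(b), (c) and Lemma \ref{lem:height}.
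\end{proof}

\section{Divergence of $\{y_i\}$ below the threshold}

\subsection{The point cloud and its symmetric embeddings}
Let $L$ be a large integer, $N=L(L+1)$ and $\ell=\log L$. We treat two regimes together:
\[
\text{(I)}\quad K_0\le K\le c_0\ell,\ \ A=1;\qquad\quad\text{(II)}\quad c_0\ell\le K\le c_1\ell\log\ell,\ \ A=A_0.
\]
The large constant $K_0$ and the small constants $c_0,A_0,c_1\le1$ are chosen in this order, and $L$ is taken large afterwards. Put
\[
s=(K/A)^{1/4},\quad b=s^{1/100},\quad\Gamma=s^{1/4},\quad h=\lfloor As^2/b\rfloor,\quad V=sL,\quad\Lambda=\ell^{1/s}.
\]
Let $H$ be a multiple of $h$ in $[2\ell^2,3\ell^2]$, and let $M$ be the least multiple of $2H$ exceeding $AV$. Then $L\le M\le L\ell$. In regime (II), $\Lambda\le2$.

The point cloud consists of the $n=NM$ points
\begin{equation}\label{eq:grid}
\big(e^{2\pi\ii u_1/L},\,e^{2\pi\ii u_2/(L+1)},\,e^{2\pi\ii w/M}\big),\qquad(u_1,u_2,w)\in\Z_L\times\Z_{L+1}\times\Z_M,
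\end{equation}
on the flat torus $(S^1)^3\subset\R^6$. All bandwidths have a common value $\sigma$. If the indices of $x_j$ and $x_i$ differ by the \emph{offset} $(u_1,u_2,w)$, taken with representatives of least absolute value, then
\[
np_{ij}=g_1(u_1)g_2(u_2)g_3(w)/G,
\]
where the $g_r$ are the Gaussian factors of the three circles and $G$ is the normalizing sum. For $\sigma\geq1/L$ the entropy is $\log G+O(1)$, and $G\sim\sigma^3L^2M$ if also $\sigma\le1$. Hence $G\sim K$, $\sigma\sim s/L$, and
\begin{equation}\label{eq:gauss}
-\log g_1(u)\sim\frac{u^2}{s^2},\qquad-\log g_2(u)\sim\frac{u^2}{s^2},\qquad-\log g_3(w)\sim\frac{w^2}{(bh)^2}.
\end{equation}

The $N$ points with a given $w$ form a \emph{ring}. We place the rings in positions $1,\dots,M$ as follows. Each residue class of $w$ modulo $h$, called a \emph{strand}, receives $M/h$ consecutive positions. In regime (II), each strand whose positions lie in $[M/3,2M/3]$ is a single \emph{active block}. Every other strand, and every strand in regime (I), is divided into its residue classes modulo $H$, each of which is a \emph{passive block} of consecutive positions. Within a block we list $w$ in increasing cyclic order. Successive blocks start alternately at their first element $\geq0$ and their first element $\geq M/2$.

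A \emph{bond} of length $j$ is a pair of positions $k$, $k+j$ in one active block, with $1\le j\le\ell^2/h$. Its labels $w$ differ by $hj$. The ordering has the following property:
\begin{equation}\label{eq:order}
\begin{gathered}
\text{if the labels at positions $k\ne l$ are within $\ell^2$ in $\Z_M$,}\\
\text{then $\{k,l\}$ is a bond or $|k-l|\ge M/\ell^3$.}
\end{gathered}
\end{equation}
Indeed, such labels cannot share a passive block. In an active block they form a bond or lie near opposite ends. Every block has length at least $M/H$, which settles nonadjacent blocks. In adjacent blocks, positions within $M/(4H)$ have labels at least $M/4-2H$ apart, because of the alternating starts.

Let $\V$ be the space of embeddings $y=r_w\exp(2\pi\ii(u_1/L+u_2/(L+1)))$ with $r_w\in\R$. Translations of $(u_1,u_2)$ combined with the compensating rotations, and negation of $(u_1,u_2)$ combined with conjugation, are orthogonal maps preserving $\cost$. Their common fixed space is $\V$, so the flow preserves $\V$; compare \cite{HM}. We give the ring in position $k$ the radius $e^{2\pi\xi_k/N}$, where
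\begin{equation}\label{eq:domain}
0=\xi_1<\dots<\xi_M\le D_0:=M^{1.1}.
\end{equation}
The \emph{gaps} are $\gamma_i=\xi_{i+1}-\xi_i$. Note that $D_0/N\le M^{-0.8}$.

In this section, $\Pb$ and $\E$ refer to a pair of data points drawn with probabilities $p_{ij}$. Let $k,l$ be the positions of their rings and $\tau=|\xi_k-\xi_l|$. The offset is independent of $k$, which is uniform. The angle between the embedded points is $2\pi v/N$, where $v\equiv L(u_1+u_2)+u_1$ and $|v|\le N/2$. We classify the pair as
\begin{itemize}
\item \emph{negligible}, if an entry of the offset exceeds $\ell^2$ in absolute value;
\item \emph{oblique}, if it is not negligible and $u_1+u_2\ne0$;
\item \emph{aligned} otherwise. An aligned pair with $k\ne l$ is \emph{bonded} if $\{k,l\}$ is a bond, and \emph{remote} if not.
\end{itemize}
Oblique pairs have $|v|\sim L|u_1+u_2|$. From \eqref{eq:gauss},
\begin{equation}\label{eq:types}
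\begin{gathered}
\Pb(\text{negligible})\le M^{-100},\qquad\Pb(\text{aligned})\le C/s,\\
\E\Big[\,\big|\log(|v|/V)\big|+(V/|v|)^{1/2};\ \text{oblique}\Big]\le C,
\end{gathered}
\end{equation}
and, for each strand,
\begin{equation}\label{eq:equi}
\Pb(l\text{ lies in that strand}\mid k,\ \text{oblique})\sim1/h.
\end{equation}

\subsection{The reduced cost and its modification}
Put $D(\tau,v)=(N/\pi)^2(\sinh^2(\pi\tau/N)+\sin^2(\pi v/N))$. Two embedded points have squared distance $(2\pi/N)^2e^{2\pi(\xi_k+\xi_l)/N}D$. For $\tau\le N$,
\begin{equation}\label{eq:D}
D\sim\tau^2+v^2,\qquad\partial_\tau\log D\sim\frac\tau{\tau^2+v^2},\qquad|\partial_\tau^2\log D|\le\frac C{\tau^2+v^2}.
\end{equation}
Up to an additive constant, $\cost_\infty$ equals
\[
\mathcal E=\frac{4\pi}{NM}\sum_k\xi_k+\E\log D+\log\Rep,\qquad\Rep=\frac1M\sum_{k,l=1}^Me^{-2\pi(\xi_k+\xi_l)/N}W(|\xi_k-\xi_l|).
\]
Here $W(\tau)=\sum_{v\in\Z_N}1/D(\tau,v)$, with $v=0$ omitted if $\tau=0$, so that $W(0)\sim1$. The identity $\prod_v(\cosh x-\cos(2\pi v/N))=2^{1-N}(\cosh Nx-1)$ gives, for $\tau>0$,
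\begin{equation}\label{eq:exact}
\sum_{v\in\Z_N}\partial_\tau\log D=2\pi\coth\pi\tau,\qquad W(\tau)=\frac{2\pi^2\coth\pi\tau}{N\sinh(2\pi\tau/N)}.
\end{equation}
For $0<\tau\le D_0$ it follows that $W\sim\tau^{-1}+\tau^{-2}$ and $-W'=(1+O(M^{-0.8}))f$, where
\[
f(\tau)=-\frac d{d\tau}\frac{\pi\coth\pi\tau}\tau .
\]
The function $\tau^2f(\tau)$ decreases to $\pi$. In particular $-f'\ge2\pi\tau^{-3}$. Also $\tau f\sim W$.

The bonded pairs over a bond of length $j$ contribute $2g_3(hj)\Phi(\tau)/(MG)$ to $\mathcal E$, where
\[
\Phi(\tau)=\sum_{|u|\le\ell^2}g_1(u)g_2(u)\log D(\tau,u).
\]
Write $\Phi'=2\pi+\psi$. The weights in $\Phi$, extended by zero, differ from $1$ by at most $C\min(1,u^2/s^2)$. Comparing with \eqref{eq:exact} and using \eqref{eq:D}, we get
\[
|\psi|\le C(\tau^{-2}+\tau/s),\qquad|\psi'|\le C(\tau^{-3}+1/s).
\]
So nearby rings attract with a nearly constant force. We extend this behavior to all distances. Set $\psi_j=\psi$ on $(0,j\Gamma]$ and $\psi_j=\psi(j\Gamma)f/f(j\Gamma)$ beyond. Since $g_3(hj)(j\Gamma)^3\le Cb^3\Gamma^3\le Cs$,
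\begin{equation}\label{eq:psi}
g_3(hj)|\psi_j|\le Cf,\qquad g_3(hj)|\psi_j'|\le C|f'|.
\end{equation}
Let $\Phi_j$ be the primitive of $2\pi+\psi_j$ that equals $\Phi$ on $(0,j\Gamma]$. It is increasing, because beyond $j\Gamma$ its derivative is a convex combination of $2\pi$ and $\Phi'(j\Gamma)$. Define $\tilde{\mathcal E}$ by replacing $\Phi$ with $\Phi_j$ on every bond of length $j$. In regime (I), $\tilde{\mathcal E}=\mathcal E$.

As the least gap $\gamma_{\min}$ tends to $0$, we have $\tilde{\mathcal E}\ge2\Pb(v\ne0)\log(1/\gamma_{\min})-O_M(1)$. Hence the minimizers of $\tilde{\mathcal E}$ on \eqref{eq:domain} form a nonempty compact set.

\subsection{Two inequalities for points on a line}

\begin{Lem}\label{lem:riesz}
If $y_1<\dots<y_r$ lie in an interval of length $a$, then $\sum_{k<l}(y_l-y_k)^{-1}\ge r^2(\log r-2)/a$.
\end{Lem}
\begin{proof}
We have $\sum_k(y_{k+j}-y_k)\le ja$, so $\sum_k(y_{k+j}-y_k)^{-1}\ge(r-j)^2/(ja)$. Sum over $1\le j<r$.
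\end{proof}

The second inequality says that the total repulsion across a large gap cannot be much larger than its average over surrounding locations.

\begin{Lem}\label{lem:mean}
There are absolute constants $\delta_0\in(0,1/2)$ and $a\ge1$ with the following property. Let $\Psi(r)=(1+a^{-1}\log_+r)^{-1.1}$, and let $\nu$ be the even probability measure on $\R$ with $\nu\{|y|>r\}=\Psi(r)$. Let $y_1<\dots<y_M$ lie outside $(-1,1)$. Suppose that $f_{kl}(y_l-y_k)^2\ge1-\delta_0$ for all $k<l$, and $f_{kl}(y_l-y_k)^2\le1+\delta_0$ when $y_k<0<y_l$. Then $\Pi(y)=\sum_{y_k<y<y_l}f_{kl}$ satisfies
\[
\Pi(0)+c\Big(\sum_ky_k^{-2}\Big)^2\le\int\Pi\,d\nu+C.
\]
\end{Lem}
\begin{proof}
We have $2(\Pi(0)-\int\Pi\,d\nu)=S_1-S_2$, where
\[
S_1=\sum_{y_k<0<y_l}f_{kl}\big(\Psi(|y_k|)+\Psi(|y_l|)\big),\qquad S_2=\sum_{k<l,\ y_ky_l>0}f_{kl}\big|\Psi(|y_k|)-\Psi(|y_l|)\big|.
\]
Fix a small $\eta>0$. For $j\ge0$ let $m_j^\pm$ count the points in the shell $\pm[e^{\eta j},e^{\eta(j+1)})$. Put $\varrho_j^\pm=m_j^\pm e^{-\eta j}$ and $\Psi_j=\Psi(e^{\eta j})$. The kernel $J(x)=e^x/(1+e^x)^2$ has integral $1$, and $\Psi_{j'}\le\Psi_j(1+\eta|j-j'|/a)^{1.1}$. Using $2xy\le x^2+y^2$, we obtain
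\[
S_1\le(1+\delta_0)\sum_{j,j'}\varrho_j^+\varrho_{j'}^-(\Psi_j+\Psi_{j'})J(\eta(j-j'))\le\frac{1.02}\eta\sum_{\pm,j}(\varrho_j^\pm)^2\Psi_j
\]
when $\eta,\delta_0$ are small and $a$ is large.

In $S_2$ keep only the pairs within one shell. Since $r|\Psi'(r)|=1.1\,\Psi(r)/(a+\log r)$, Lemma \ref{lem:riesz} gives
\[
S_2\ge\frac{1.08}\eta\sum_{\pm,j}(\varrho_j^\pm)^2\Psi_j\,\frac{(\log m_j^\pm-2)_+}{a+\eta j}.
\]
If the last fraction is less than $0.98$, then $\varrho_j^\pm\le Ce^{-0.02\eta j}$. Such shells contribute $O(1)$ in total. As $1.08\cdot0.98>1.02$, we conclude that $S_1-S_2\le C-c\sum(\varrho_j^\pm)^2\Psi_j$. Finally $\sum y_k^{-2}\le\sum\varrho_j^\pm e^{-\eta j}$, and by Cauchy--Schwarz the square of this sum is at most $C\sum(\varrho_j^\pm)^2\Psi_j$.
\end{proof}

\subsection{Information from minimality}
In this subsection $\xi$ is any minimizer of $\tilde{\mathcal E}$ on \eqref{eq:domain}.

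\begin{Lem}\label{lem:energy}
Put $r=\Rep/(A\ell)$ and $X=\E[\log(1+\tau^2/V^2);\ \mathrm{oblique}]$. Then $X+|\log r|\le C+C\log\Lambda$, with $C$ absolute.
\end{Lem}
\begin{proof}
Let $\beta=\Pb(\text{oblique or remote})$, and recall that $\log\Lambda=(\log\ell)/s$. The competitor $\xi_k=(k-1)/A$ has $\Rep\le CA\ell$ and $\tau\le2V$, and the modification does not affect it. On its aligned pairs that are not remote, $\log D\le C\log\ell$. By \eqref{eq:types},
\begin{equation}\label{eq:comp}
\min\tilde{\mathcal E}\le\beta\log V^2+\log(A\ell)+C+C\log\Lambda.
\end{equation}
For the minimizer, Lemma \ref{lem:riesz} applied to the rings between $k$ and $l$ gives
\begin{equation}\label{eq:span}
\tau\ge c\,(|k-l|/M)^2\,V/r\qquad\text{if }|k-l|\ge\sqrt M.
\end{equation}
We bound each part of $\tilde{\mathcal E}$ from below. By \eqref{eq:types}, $\E[\log(D/V^2);\text{oblique}]\ge X-C$. Remote pairs have $\log(D/V^2)\ge-2\log_+r-C\log\ell$, by \eqref{eq:order} and \eqref{eq:span}. Pairs within a ring have $\log D\ge-C$. For a bond starting at $k$ we use
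\[
\Phi_j(\tau)\ge\Phi(\min(\gamma_k,1))\ge-Cs-\log_+\gamma_k^{-2}.
\]
Since $M^{-1}\sum\gamma_k^{-2}\le C\Rep$, Jensen's inequality shows that the bonds contribute at least $-(C/s)\log(2+\Rep)$. The negligible pairs obey the same bound, because $\gamma_{\min}^{-2}\le CM\Rep$. Comparison with \eqref{eq:comp} yields
\[
X+\log r-(C/s)\log_+r\le C+C\log\Lambda.
\]
For $K_0$ large this proves the lemma when $r\ge1$. By \eqref{eq:types} and \eqref{eq:equi}, with probability at least $3/4$ the pair is oblique and $|k-l|\ge cM$. Thus \eqref{eq:span} gives $X\ge\frac32\log_+(1/r)-C$, which settles the case $r<1$.
\end{proof}

Put $\lambda=\Rep/G$. For $k<l$ define the function $f_{kl}=f-\lambda g_3(hj)\psi_j$ if $\{k,l\}$ is a bond of length $j$, and $f_{kl}=f$ otherwise. In regime (II), Lemma \ref{lem:energy} gives $cA_0/\log\ell\le\lambda\le CA_0/c_0$. By \eqref{eq:psi} we can choose $A_0$ so small that
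\begin{equation}\label{eq:fkl}
|f_{kl}-f|\le\tfrac12\delta_0f,\qquad|f'_{kl}-f'|\le\tfrac12|f'|.
\end{equation}
From now on $x\lesssim y$ means $x\le C\Lambda^Cy$. In regime (II) constants may depend on $c_0$ and $A_0$, but not on $c_1$. Thus $\ell\lesssim\Rep\lesssim\ell$.

For $0\le i\le M$, the repulsion, the bond attraction and the remaining attraction across gap $i$ are
\begin{gather*}
\Pi_i=\sum_{k\le i<l}f_{kl}(\xi_l-\xi_k),\qquad B_i=2\pi\lambda\sum_{\text{bonds }k\le i<l}g_3(h(l-k)),\\
\Theta_i=M\,\E[\partial_\tau\log D;\ k\le i<l,\ \text{not bonded}].
\end{gather*}
All three are nonnegative and vanish at $i=0,M$. Moreover,
\begin{equation}\label{eq:virial}
B_*:=\max_iB_i\le Cb^2,\qquad\sum_i\gamma_i\Pi_i=\sum_{k<l}(\xi_l-\xi_k)f_{kl}(\xi_l-\xi_k)\le CM\Rep.
\end{equation}

\begin{Lem}\label{lem:balance}
We have $\xi_M<D_0$ and $\gamma_{\min}\ge\ell^{-C}$. For all $i$,
\begin{equation}\label{eq:balance}
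\Pi_i=B_i+\Rep\Theta_i+O(M^{-0.7}),\qquad|\Theta_i-\Theta_{i-1}|\le\ell^C/M.
\end{equation}
\end{Lem}
\begin{proof}
Put $\ib=\min(i,M-i)$ and $\rho=1+1/\gamma_{\min}$. The function $\tilde{\mathcal E}$ is invariant under translation of $\xi$, so we may compute $\partial\tilde{\mathcal E}/\partial\gamma_i$ by moving only the $\ib$ rings on the shorter side. Multiply the optimality condition by $M\Rep/2$. This gives
\begin{equation}\label{eq:kkt}
(1+O(M^{-0.8}))\Pi_i=B_i+\Rep\Theta_i+\alpha+O(\ib\rho^2M^{-1.9}).
\end{equation}
Here $\alpha\ge0$ is a Lagrange multiplier, which vanishes unless $\xi_M=D_0$. The last term comes from the linear term of $\mathcal E$ and the exponential factors in $\Rep$, using $\sum_lW(|\xi_k-\xi_l|)\le C\ell\rho^2$ and $N\ge M^2/\ell^2$.

The difference $\Theta_i-\Theta_{i-1}$ involves only pairs with an end in ring $i$. By \eqref{eq:D} and \eqref{eq:order}, $\partial_\tau\log D$ is at most $C/L$ for oblique pairs, $C\rho\ell^3/M$ for remote pairs, and $C\rho$ for negligible pairs. Hence $|\Theta_i-\Theta_{i-1}|\le\rho\ell^C/M$. If $\alpha>0$, then \eqref{eq:virial} provides a gap with $\Pi_i\le1$, so $\alpha\le2+O(\rho^2M^{-0.9})$. At the least gap, \eqref{eq:kkt} now gives $\rho^2\le\ell^C\rho$. Thus $\rho\le\ell^C$ and all $\Pi_i\le\ell^C$. It remains to exclude $\xi_M=D_0$.

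Let $i\le M/2$. By \eqref{eq:equi}, given any $k\le i$, with probability at least $c$ the pair is oblique and $l\ge3M/4$. Such a pair has $M\ell^{-C}\le\tau\le D_0$ and $|v|\le M\ell^C$, so $\partial_\tau\log D\ge c/D_0$. The case $i>M/2$ is symmetric. Since $\Rep\ge c$, \eqref{eq:kkt} shows that $\Pi_i\ge c\,\ib/D_0$ for every $i$.

Suppose $\xi_M=D_0$. Divide the gaps into $O(\ell)$ consecutive groups, in each of which $\ib$ varies by a factor at most $2$. One group covers an interval of length at least $cD_0/\ell$. A uniform point $x$ of this interval is at distance at least $1$ from every $\xi_k$ with probability $1-o(1)$. For each $k$, the mean of $\min(1,|x-\xi_k|^{-1})$ is at most $C\ell^2/D_0$. By Markov's inequality, and since $f(u+u')\le C/(uu')$ for $u,u'\ge1$, some such $x$ lies in a gap $i$ with
\[
\Pi_i\le C\sum_{k\le i}\frac1{x-\xi_k}\sum_{l>i}\frac1{\xi_l-x}\le\frac{C\,\ib M\ell^4}{D_0^2}.
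\]
This contradicts the lower bound on $\Pi_i$.
\end{proof}

Next we show that few gaps are small.

\begin{Lem}\label{lem:small}
We have $\sum_i\gamma_i^{-4}\lesssim M$ and $\max_i\Pi_i\lesssim\ell$. If $|k-l|\ge M/\ell^3$, then $|\xi_k-\xi_l|\gtrsim|k-l|$.
\end{Lem}
\begin{proof}
Put $\phi_i=f(\gamma_i)$ for $0<i<M$, and $\phi_i=0$ otherwise. Write $\bar f_{kl}=f_{kl}(\xi_l-\xi_k)$, with value $0$ if an index is outside $\{1,\dots,M\}$. Summation by parts gives
\[
\sum_{i=1}^M(\Pi_i-\Pi_{i-1})(\phi_i-\phi_{i-1})=\sum_{0\le k<l\le M}(\bar f_{kl}-\bar f_{k+1,l+1})(\phi_k-\phi_l).
\]
The terms with $k=0$ or $l=M$ are nonnegative. In any other term, the two distances differ by $\gamma_l-\gamma_k$. Hence that term is nonnegative whenever $f_{kl}$ and $f_{k+1,l+1}$ are the same decreasing function. In all these cases, a term with $l=k+1$ is at least $\frac12(\phi_k-\phi_{k+1})^2$, by \eqref{eq:fkl}. The two functions differ for at most $\ell^C$ pairs, at the ends of active blocks, and each such term is $O(\ell^C)$. Likewise $B_i\ne B_{i-1}$ for at most $\ell^C$ indices, so \eqref{eq:balance} gives $\sum(\Pi_i-\Pi_{i-1})^2\le\ell^C$. By Cauchy--Schwarz,
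\begin{equation}\label{eq:fisher}
\sum_i(\phi_i-\phi_{i-1})^2\le\ell^C.
\end{equation}

Call a gap $i$ good if $|\phi_j-\phi_i|\le1$ whenever $|j-i|\le M^{1/4}$. By \eqref{eq:fisher}, at most $M^{1/2}\ell^C$ gaps are not good. If $i$ is good and $\gamma_i\le1$, then these $j$ have $\phi_j\ge\phi_i/2$, and so $\gamma_j\le\sqrt2\gamma_i$. Therefore
\begin{equation}\label{eq:goodlower}
\Pi_i\ge c\sum_{j\le M^{1/4}}\frac j{(j\gamma_i)^2}\ge c\ell\gamma_i^{-2}.
\end{equation}
Let $\rho_*$ be the maximum of $1$ and the reciprocals of the good gaps. If $|k-l|\ge M/\ell^3$, then $\tau\ge|k-l|/(2\rho_*)$. It follows that oblique pairs with $k\neq l$ have $\partial_\tau\log D\le C(\rho_*/(|v||k-l|))^{1/2}$; over a bond this is immediate from $|k-l|\le|v|$. Remote pairs have $\partial_\tau\log D\le C\rho_*/|k-l|$. By \eqref{eq:types},
\[
\Theta_i\le C\sum_{k\le i}\left(\sqrt{\frac{\rho_*}{V(i+1-k)}}+\frac{\rho_*}{s\max(i+1-k,\,M/\ell^3)}\right)+o(1)\le C\rho_*(1+\log\Lambda).
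\]
Thus $\max\Pi_i\lesssim\ell\rho_*$ by \eqref{eq:balance}, and \eqref{eq:goodlower} forces $\rho_*\lesssim1$. All three claims follow, since the gaps that are not good contribute at most $M^{1/2}\ell^C$ to $\sum\gamma_i^{-4}$.
\end{proof}

Finally, the active blocks do not tear.

\begin{Lem}\label{lem:large}
In regime (II), the gaps inside active blocks have total length $\lesssim M$, and each of them is less than $\Gamma$.
\end{Lem}
\begin{proof}
With probability at least $c$ the pair is oblique, $k\le M/4$ and $l\ge3M/4$. By Lemma \ref{lem:energy}, \eqref{eq:types} and Markov's inequality, at least half of this probability is carried by pairs with $\tau,|v|\le CV\lesssim M$. The existence of one such pair proves the first claim. These pairs also have $\tau\gtrsim M$ by Lemma \ref{lem:small}. So every gap $i$ inside an active block has $\Theta_i\gtrsim1$, and hence $\Pi_i\gtrsim\ell$.

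Suppose such a gap has $\gamma_i\ge\Gamma$. Let $x_0$ be its midpoint and $S=\sum_k(\xi_k-x_0)^{-2}$. Let $\Pi(x)$ equal $\Pi_j$ in gap $j$ and $0$ outside $[\xi_1,\xi_M]$. By \eqref{eq:fkl}, Lemma \ref{lem:mean} applies to the points $2(\xi_k-x_0)/\Gamma$ with weights $\Gamma^2\bar f_{kl}/(4\pi)$. It gives
\[
\Pi_i+c\Gamma^2S^2\le\int\Pi(x_0+x)\,d\nu_\Gamma(x)+C\Gamma^{-2},
\]
where $\nu_\Gamma$ is $\nu$ dilated by $\Gamma/2$. We split the integral into four ranges, with $C_1$ a large constant.
\begin{itemize}
\item For $|x|\le M\ell^{-C_1}$, Lemma \ref{lem:balance} gives $\Pi(x_0+x)\le\Pi_i+B_*-B_i+1/\ell$.
\item The range $M\ell^{-C_1}<|x|\le M$ has mass $O(\ell^{-2.1}\log\ell)$. It contributes $O(1/\ell)$ by Lemma \ref{lem:small}.
\item For $M<|x|\le D_0$, the density is $O(M^{-1}\ell^{-2.1})$. This range contributes $O(1/\ell)$ by \eqref{eq:virial}.
\item The range $|x|>D_0$ has mass at least $c\ell^{-1.1}$, and the integrand vanishes there.
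\end{itemize}
Since $\Pi_i\gtrsim\ell$ and $\Gamma^{-2}\lesssim\ell^{-1/8}$, we conclude that
\begin{equation}\label{eq:notear}
c\ell^{-0.1}+c\Gamma^2S^2\le B_*-B_i.
\end{equation}

If the block has at least $b^2$ rings on each side of the gap, then
\[
B_*-B_i\le C\sum_{j>b^2}je^{-cj^2/b^2}\le1/\ell,
\]
because $b\gtrsim\ell^{1/400}$. This contradicts \eqref{eq:notear}.

Otherwise, let $i'$ be the gap just outside the nearer end of the block, so that $|i-i'|\le b^2$. Then $B_{i'}=0$ and $B_i\ge c\lambda$, and \eqref{eq:balance} gives $\Pi_i-\Pi_{i'}\gtrsim1/\log\ell$. On the other hand, a pair crossing gap $i$ but not gap $i'$ has an end among the at most $b^2$ rings between them. Hence $\Pi_i-\Pi_{i'}\le Cb^2S$. By \eqref{eq:notear} and \eqref{eq:virial}, this is at most $Cb^3/\Gamma=Cs^{-0.22}$. This is again a contradiction.
\end{proof}

\subsection{The second main theorem: divergence on a flat torus}

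\begin{Thm}\label{thm:diverge}
There are absolute constants $K_0,c_1,L_0>0$ with the following property. For every $L\ge L_0$ and every perplexity
\[
K_0\le K\le c_1\log L\log\log L,
\]
there is $M\in[L,L\log L]$ such that, for the grid \eqref{eq:grid}, the t-SNE flow has trajectories along which all mutual distances grow like $t^{1/4}$. Their initial conditions contain a nonempty open subset of $\V$.
\end{Thm}
\begin{proof}
By Lemmas \ref{lem:balance} and \ref{lem:large}, near each minimizer of $\tilde{\mathcal E}$ the constraint $\xi_M\le D_0$ is inactive and $\tilde{\mathcal E}=\mathcal E$. The gaps are local coordinates on $\Sh\cap\V$. By Proposition \ref{prop:flow}(d), it suffices to show that $T>0$ at each of these minimizers.

We have $q'_{ij}\sim1/(n\Rep D)$. Convexity gives $\sum_k(\xi_{k+j}-\xi_k)^{-a}\le j^{-a}\sum_k\gamma_k^{-a}$ for $a=3,4$. By Lemma \ref{lem:small},
\[
n\sum q_{ij}'^{\,2}\le\frac C{\Rep^2}\Big(1+\frac1M\sum_{k<l}\big((\xi_l-\xi_k)^{-3}+(\xi_l-\xi_k)^{-4}\big)\Big)\lesssim\Rep^{-2}.
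\]
Also $n\sum p_{ij}q'_{ij}\ge c\,\E[1/D]/\Rep$ and $\Rep\gtrsim\ell$. Thus $T>0$ as soon as
\begin{equation}\label{eq:goal}
\ell\,\E[1/D]\ge C\Lambda^C.
\end{equation}

In regime (I), the offset $(1,-1,0)$ gives $\E[1/D]\ge c/K$. If $K_0$ is large, then $\Lambda^C\le\ell^{1/4}$, and \eqref{eq:goal} holds for $K\le\sqrt\ell$. For $\sqrt\ell\le K\le c_0\ell$ we have $\Lambda\le2$, and \eqref{eq:goal} holds if $c_0$ is small. This fixes $K_0$ and $c_0$.

In regime (II), for each $j\le b$ there are at least $M/5$ bonds of length $j$. By Lemma \ref{lem:large}, the sum of their distances $\tau$ is $\lesssim jM$, so half of them have $\tau\lesssim j$. The offsets $(u,-u,hj)$ with $|u|\le j$ each have probability at least $c/K$, and over these bonds $D\lesssim j^2$. Therefore
\[
\E[1/D]\gtrsim\frac1K\sum_{j\le b}\frac1j\gtrsim\frac{\log\ell}K,
\]
and \eqref{eq:goal} holds if $c_1$ is small.
\end{proof}

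\begin{Rmk}
Here $\log n\sim\log L$. The empirical measures of the grids converge to the uniform measure on one fixed manifold, so they satisfy the Wasserstein condition on which the proofs in \cite{JW} rest. The grids also have $\theta\le1/G\le C/K$, at the given perplexity and at every larger one. So Theorem \ref{thm:every} applies to the same grids once $K\ge C\log n\log\log n$.
\end{Rmk}

\section{Almost every initial condition and existence of a minimizer}

\subsection{Information from the second variation}
We return to an arbitrary affinity matrix and to the notation of Section 6. For $a>0$ put
\[
P(a)=\sum_{nq'_{ij}\ge a}p_{ij},\qquad Q(a)=\sum_{i,j}q'_{ij}\min(1,nq'_{ij}/a).
\]
Clearly $Q(a)\le\omega^2/a$. Splitting the sum at rank $\lceil n\omega/a\rceil$ and using Lemma \ref{lem:pack}, we also get
\begin{equation}\label{eq:Q}
Q(a)\le C\omega\log(e\omega/a)\qquad\text{for }a\le\omega.
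\end{equation}

\begin{Lem}\label{lem:wave}
At an exit, $P(a)\le6e\,Q(a)$ for every $a>0$.
\end{Lem}
\begin{proof}
Rescale to points $z_i$ with $q'_{ij}=|z_i-z_j|^{-2}$. Since $\log x\le x-1$, the function
\[
\sum p_{ij}\log|z_i-z_j|^2+\sum|z_i-z_j|^{-2}
\]
touches $\cost_\infty$ from above at this configuration, up to an additive constant. So its Hessian is positive semidefinite. For $v\in\C^n$ put $h_{ij}=(v_i-v_j)/(z_i-z_j)$. The second-order coefficient in the direction $v$ is
\[
-\sum p_{ij}\operatorname{Re}(h_{ij}^2)+\sum q'_{ij}\big(2\operatorname{Re}(h_{ij}^2)+|h_{ij}|^2\big).
\]
Hence $\sum p_{ij}\operatorname{Re}(h_{ij}^2)\le3\sum q'_{ij}|h_{ij}|^2$.

Let $\kappa=a/n$. Take $v_i=\sqrt2\,\chi\cos(\chi\cdot z_i+\varphi)$, where $\chi\in\R^2=\C$ is a centered Gaussian vector with covariance $2\kappa I$, and $\varphi$ is an independent uniform phase. With $z=z_i-z_j$,
\[
\E\,h_{ij}^2=\frac{2\,\E[\chi^2(1-\cos(\chi\cdot z))]}{z^2}=8\kappa^2e^{-\kappa|z|^2},
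\]
as one sees by differentiating $\E\cos(\chi\cdot z)=e^{-\kappa|z|^2}$ twice. From $1-\cos x\le\min(x^2/2,2)$ we get $\E|h_{ij}|^2\le16\kappa^2\min(1,q'_{ij}/\kappa)$. Therefore $\sum p_{ij}e^{-\kappa/q'_{ij}}\le6Q(a)$, which implies the claim.
\end{proof}

\begin{Lem}\label{lem:exit}
At an exit, $\omega\le C\theta$. If the affinities come from a data set with perplexity $K$, then also $\cost_\infty\ge c/\theta-\log(CK)$.
\end{Lem}
\begin{proof}
For the first claim we may assume $\theta\le\omega$. By Lemma \ref{lem:wave} and \eqref{eq:Q}, the pairs with $nq'_{ij}\le\theta$ contribute at most
\[
\int_0^\theta P(a)\,da\le C\theta\omega\log(e\omega/\theta)
\]
to $n\sum p_{ij}q'_{ij}$. By \eqref{eq:excess}, the other pairs contribute at most $\theta Q(\theta)+\theta\omega$. Since $T\ge0$, we obtain $\omega^2\le C\theta\omega\log(e\omega/\theta)$, and so $\omega\le C\theta$.

For the second claim we may assume that $\theta$, and hence $\omega$, is smaller than an absolute constant, because $\cost_\infty\ge0$. By Lemma \ref{lem:wave} and \eqref{eq:Q}, $P(e^{-c/\omega})\le1/2$. Moreover,
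\[
\sum p_{ij}\log_+(nq'_{ij})=\int_1^\infty P(a)\frac{da}a\le6e\,\omega^2.
\]
Thus $-\sum p_{ij}\log(nq'_{ij})\ge c/\omega\geq c/\theta$, after decreasing $c$. The distribution $(p_{ij})$ is the average of two distributions of entropy $\log(nK)$, so its entropy is at most $\log(2nK)$. Hence $\sum p_{ij}\log(np_{ij})\ge-\log(2K)$. Add the two inequalities.
\end{proof}

\subsection{The third main theorem: convergence of almost every trajectory}

\begin{Thm}\label{thm:ae}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If an affinity matrix has height $\theta\le c/\log n$, then almost every trajectory converges to a critical point and $\cost$ has a minimizer.
\item[(b)] For any data set with perplexity $K$, almost every trajectory that enters the set $\{\cost<c/\theta-\log(CK)\}$ converges to a critical point. If this set is nonempty, $\cost$ has a minimizer.
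\end{enumerate}
\end{Thm}
\begin{proof}
In case (a), Lemmas \ref{lem:pack} and \ref{lem:exit} show that there is no exit. In case (b), Lemma \ref{lem:exit} shows that there is no exit below the stated level. Apply Proposition \ref{prop:flow}(a), (c) and (e).
\end{proof}

\begin{Cor}
For sampled data and any $1<K<n-1$, the following hold with probability at least $1-Ce^{-cK}$. The cost has a minimizer, $\min\cost<cK$, and almost every trajectory that enters $\{\cost<cK\}$ converges. If $K\ge C\log n$, almost every trajectory converges.
\end{Cor}
\begin{proof}
By enlarging $C$ we may assume that $K$ is large. Combine Theorem \ref{thm:ae} with Lemma \ref{lem:height}, and with Lemma \ref{lem:inf} for $a$ a small multiple of $K$.
\end{proof}

On the grids of Theorem \ref{thm:diverge}, in the window $C\log n\le K\le c\log n\log\log n$, divergent trajectories therefore exist but form a null set. We finish by showing that the order $1/\log n$ in Theorem \ref{thm:ae}(a) cannot be improved.

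\begin{Prop}\label{prop:sharp}
For every square $n\ge16$ there is an affinity matrix with $\theta\le C/\log n$ for which $\cost$ has no minimizer and the trajectories from a nonempty open set of initial conditions tend to infinity.
\end{Prop}
\begin{proof}
Let $z_i$ be the points of a $\sqrt n\times\sqrt n$ unit grid in the plane, and take $p_{ij}$ proportional to $|z_i-z_j|^{-2}$. The normalizing sum is $\sim n\log n$, so $\theta\le C/\log n$. Dilating the grid shows that $\inf\cost=0$.

If $\cost(Y)=0$, then $\kappa|z_i-z_j|^2=1+|y_i-y_j|^2$ for all $i\ne j$ and some $\kappa>0$. The centered Gram matrix of $\sqrt\kappa\,z$ then equals that of $Y$ plus $\frac12(I-\frac1n\mathbf1\mathbf1^{\mathsf T})$. It would have rank $n-1$, which is impossible for planar points. So there is no minimizer.

The gradient of $\cost$ is rational in the real coordinates of $Y$, so the critical set is semialgebraic. It has finitely many components, and $\cost$ is constant on each. There are thus finitely many critical values, all positive. A trajectory starting below the least of them cannot converge, and by Proposition \ref{prop:flow}(a) it tends to infinity.
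\end{proof}

\end{document}
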